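# Detecting Suboptimal Caching with a Single Ghost Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustifier for learning-augmented caching must notice when the algorithm it protects stops being optimal. Existing tests do this by remembering evicted pages, called ghosts, and may need unboundedly many. We determine how many ghosts such a test needs when it may never raise a false alarm. For a cache of size $k$ that incurs $m$ misses, the best randomized test with $b\ge1$ ghosts lets $\Theta(\sqrt{km/b})$ avoidable misses pass. The best deterministic test lets a fraction $\min\{1,(k-1)/(b+1)\}$ of all misses pass. Consequently, $1$-consistency with bounded robustness requires exactly one ghost with randomization and exactly $k-1$ without it. The tests above accept schedules that are optimal on every prefix. Accepting every optimal schedule is harder: for large caches, the fraction that escapes the best randomized test lies between $1/(2b+1)$ and $1/(2b)$.

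## 1 Introduction

In the caching problem, requests are served from a cache of $k$ pages, and each miss costs one unit. Belady's rule is optimal offline [1]. Online, the best competitive ratio is $k$ for deterministic algorithms [2] and $H_k=\sum_{i\le k}1/i$ for randomized ones (see [3, 13]). Learning-augmented algorithms [4] also receive predictions. They should be optimal when the predictions are perfect (*$1$-consistency*) and competitive when they are not (*robustness*).

One way to obtain both is to follow the predictions until the cache is provably doing worse than the optimum. Chen et al. [5] argue that this test must trade accuracy against overhead, and their framework Guard reduces its time overhead to $O(1)$ per request. Its memory, however, is unbounded. Guard records every page evicted in the current phase, and a phase lasts as long as some old page remains cached and unrequested.

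### 1.1 Related Work

**Exact tests.** F&R [6] recomputes the optimum of the observed prefix. Later work maintains the work function or the prefix optimum, and combines $1$-consistency with robustness $H_k+O(1)$ [7] and then exactly $H_k$ [8]. A single permanent switch to a fallback algorithm is used for $k$-server in [9]. In hardware, OPTgen [10] reconstructs Belady's decisions from a history several times the size of the cache sets it monitors.

**Lightweight tests.** Guard reacts when a page returns during the phase in which it was evicted. This test is incomplete. It never fires when LRU serves a loop of $2k$ pages, although almost half of those misses are avoidable for large $k$. StatCache [11] samples individual reuses to estimate miss ratios, but gives no certificate of suboptimality.

**Ghosts without predictions.** In classical paging, ghosts are called bookmarks [12]. Marker is $2H_k$-competitive with none [3], and Partition2 is $H_k$-competitive with $O(k/\log k)$ [13].

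We know of no work on the following question: *How many evicted pages must a cache remember in order to notice that it is not optimal?*

### 1.2 Our Contributions

**Tight bounds for detection.** We measure a test by its *undetected regret*, the expected number of misses above the optimum when it fires or the input ends. Our test, Audit, makes this sublinear with one ghost and $O(1)$ time per request. A deterministic test needs about $k/\varepsilon$ ghosts just to reach $\varepsilon m$.

| Test | Ghosts | Never fires on | Worst undetected regret |
|---|---|---|---|
| F&R [6] | unbounded | anytime-optimal schedules | $1$ |
| Guard [5] | unbounded | anytime-optimal schedules | $\Theta(m)$ |
| Best deterministic | $b$ | anytime-optimal schedules | $\min\{1,\frac{k-1}{b+1}\}\,m\pm O(k+b)$ |
| Audit (optimal) | $b\ge1$ | anytime-optimal schedules | $\Theta(\sqrt{km/b})$ for $m\ge4kb$ |
| Best randomized | $b\ge1$ | all optimal schedules | between $\frac{m}{2b+1}$ and $\frac{m}{2b}$, asymptotically |

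**The memory cost of robustification.** One ghost gives $1$-consistency and robustness $2H_k$, compared with Guard's $2H_{k-1}+2$ with unbounded memory. With no ghost, $1$-consistency rules out bounded robustness.

**Two kinds of optimality.** An optimal schedule need not be optimal on every prefix, although Guard's consistency proof assumes this. The last row of the table shows what it costs to drop the assumption.

## 2 Preliminaries

Fix $k\ge2$. Requests arrive at times $1,\dots,n$, and $[x,y)$ denotes $\{x,\dots,y-1\}$. A *schedule* starts with $k$ empty slots, loads only requested pages, and evicts only when the cache is full. Each request *touches* the slot in which it is served.

Let $m_t$ be the number of misses up to time $t$, and let $\mathrm{OPT}_t$ be the optimal cost of that prefix. The *regret* is $R_t=m_t-\mathrm{OPT}_t$. We write $m=m_n$ and $\mathrm{OPT}=\mathrm{OPT}_n$. A schedule is *optimal* if $R_n=0$, and *anytime optimal* if $R_t=0$ for all $t$.

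An algorithm is *$1$-consistent* if its schedule is optimal under perfect predictions. It is *$\rho$-robust* if its expected cost is always at most $\rho\,\mathrm{OPT}+c$, with $c$ independent of the input. Inputs are fixed independently of all random choices.

**Monitors.** A *monitor with $b$ ghosts* watches a schedule. At each time it learns which slot is touched and whether the request is a hit. On a miss, it learns which of its ghosts, if any, is the requested page, and that ghost is removed. It may then record the evicted page. It may forget ghosts at any time and holds at most $b$. As in [12], it has no other access to page names, and its remaining memory is unrestricted.

Let $\tau$ be the time at which the monitor raises an alarm, or $n$ if it never does. Its undetected regret is $\mathbb E[R_\tau]$. A monitor is *sound* if its alarm probability is zero on every anytime-optimal schedule. It is *strongly sound* if this holds on every optimal schedule.

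**Intervals.** A *reuse interval* consists of the times strictly between two consecutive requests to a page. The *depth* of a family of intervals at time $t$ is the number of members containing $t$. We use the standard interval formulation of caching.

**Fact 2.1.** *Call a family of reuse intervals feasible if its depth is everywhere at most $k-1$. The maximum number of hits equals the maximum size of a feasible family. Allowing weights in $[0,1]$ does not increase this maximum, because interval matrices are totally unimodular.*

A schedule defines two further kinds of intervals.

- A *rest* is a maximal interval during which a given slot is not touched. It ends with a hit, with a miss, or with the input. Every time lies in exactly $k-1$ rests. The rests ending with hits are the nonempty reuse intervals of the schedule's hits.
- An *absence* is an interval $[e,T)$ such that some page is evicted at $e$ and next requested at $T$. Its reuse interval consists of the absence and the rest, if any, ended by that eviction.

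To *rename* an absence is to replace its page, from time $T$ onward, by a page used nowhere else. This removes that absence and its reuse interval. All touches, hits, rests and other absences are unchanged.

## 3 Schedule Optimality and Local Certificates

### 3.1 Anytime-Optimal Schedules

We start with a condition under which no schedule can do better on a stretch of the input.

**Lemma 3.1.** *Let $0\le s<t$, and suppose no absence $[e,T)$ has $s<e$ and $T\le t$. Suppose also that $s=0$, or that the cache holds $k$ pages after time $s$ and all are requested at times $s,\dots,t$. Then every schedule has at least $m_t-m_s$ misses at times $s+1,\dots,t$.*

*Proof.* These $m_t-m_s$ misses concern distinct pages, none of which was cached after time $s$. If $s=0$, they are first requests. Otherwise $k+m_t-m_s$ distinct pages are requested at times $s,\dots,t$. After time $s$, any schedule holds at most $k$ of them, including the page just requested. ∎

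**Definition 3.2.** An absence $[e,T)$ is *justified* if it contains a time $s$ such that all $k-1$ rests containing $s$ end with hits before $T$.

This is the occupancy test underlying Belady's algorithm and OPTgen [1, 10]. We apply it to the schedule's own hits instead of those of a simulated optimum. It can therefore be checked for one page without knowing the names of any others.

**Theorem 3.3.** *A schedule is anytime optimal if and only if all its absences are justified.*

*Proof.* Suppose $[e,T)$ is not justified. The reuse intervals of the hits before $T$ have depth at most $k-2$ on $[e,T)$. The same holds on the rest ended by the eviction at $e$. We can thus add the reuse interval of this absence and remain feasible, so $R_T>0$.

Conversely, suppose all absences are justified, and induct on $t$. Let $s<t$ be the latest time all of whose rests end with hits by time $t$, or $0$ if there is none. An absence with $s<e$ and $T\le t$ would contain a later such time. Lemma 3.1 therefore applies, and $\mathrm{OPT}_t\ge\mathrm{OPT}_s+m_t-m_s=m_t$. ∎

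**Corollary 3.4.** *Let $W$ be a set of absences containing all unjustified ones, and let $O$ be a maximum feasible family. Then $R_n$ is at most the number of absences in $W$ whose reuse intervals belong to $O$.*

*Proof.* Rename the absences in $W$. By Theorem 3.3, the schedule is optimal for the new sequence. The surviving intervals of $O$ are feasible for it, so the schedule has at least that many hits. ∎

### 3.2 Optimal Schedules

The RB-following algorithms of [5], which include BlindOracle, LRB and Parrot, are anytime optimal under perfect predictions [5, Corollary 3.4]. Other $1$-consistent algorithms need not be.

For example, take $k=2$ and the requests $p,q,r,p,q$. Evicting $p$ and then $r$ costs four misses, which is optimal. Yet $q$ stays unrequested throughout the absence of $p$. Guard reacts by evicting $q$ and pays five. Thus Observation 3 of [5], and the consistency result based on it, require anytime optimality.

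Refuting plain optimality can take several absences together.

**Definition 3.5.** A *piece* is an interval contained in a rest, together with a price in $\{0,1\}$. The price must be $1$ if the rest ends with a hit. A *trade* is a set $X$ of absences and a finite multiset $Y$ of pieces such that the depth of $X$ never exceeds that of $Y$. Its *gain* is $|X|$ minus the total price of $Y$.

**Lemma 3.6.** *(a) A schedule with a trade of positive gain is not optimal. (b) Every schedule has a trade of gain at least $R_n$ whose pieces are distinct whole rests.*

*Proof.* Both parts follow from Fact 2.1. See Appendix A. ∎

A monitor with $b$ ghosts can observe only sets of absences of depth at most $b$. The next theorem finds a profitable trade of this kind inside any sufficiently profitable one. It plays the role that short augmenting paths play for matchings [14].

**Theorem 3.7.** *Let $b,\ell\ge1$ be integers. Let $(X,Y)$ be a trade whose evictions and returns occur among $M$ misses, with gain greater than*
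$$\frac{M}{2b}+\frac{2bM}{\ell}.$$
*Then there is a trade $(X',Y')$ of positive gain in which $X'\subseteq X$ has size at most $\ell$ and depth at most $b$. Each piece of $Y'$ is part of a piece of $Y$ and has the same price.*

*Proof.* We join absences into eviction chains and split off at least $b$ chains for each unit of gain lost. See Appendix B. ∎

## 4 Audit: The Monitoring Framework

### 4.1 Insights and Overview

Three observations lead to the algorithm.

**Observation 1: An eviction should restart the test.** Guard counts an old page as accounted for once it is requested or evicted. By Theorem 3.3, only hits can justify an absence.

**Observation 2: Long absences matter little.** The optimum keeps at most $k-1$ pages across any given request. Discarding all ghosts at some moment therefore hides at most $k-1$ units of regret.

**Observation 3: Sampling delays an alarm but cannot cause a false one.** Each unjustified absence is a complete certificate.

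**Algorithm steps.** Audit divides the misses into *blocks* of $B\ge b$ consecutive misses. In each block it selects $b$ positions uniformly without replacement. It tests the pages evicted at those positions until the block ends. Algorithm 1 shows the case $b=1$. For larger $b$, each ghost has its own set $U$.

```
Algorithm 1: Audit with one ghost
 1  ghost ← none;  U ← ∅;  draw j uniformly from {1,…,B}
 2  for each request, touching slot x:
 3      if the requested page is the ghost: raise the alarm and stop
 4      if the request is a hit:
 5          U ← U \ {x};  if U = ∅, forget the ghost
 6      else:
 7          if x ∈ U:  U ← all slots except x
 8          if this is miss j of the block:
 9              ghost ← the evicted page, if any;  U ← all slots except x
10          if this is miss B of the block: forget the ghost and redraw j
```

Let $s$ be the last time $U$ was reset. Then $U$ consists of the slots last touched before $s$, so one timestamp per slot and a counter give $O(1)$ time per request.

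The test decides Definition 3.2 exactly. A reset at time $t$ in Line 7 shows that $[s,t)$ lies in a rest ending with a miss, so none of those times justifies the absence. If $U$ becomes empty, then $s$ justifies it. If the page returns at $T$ while $U\ne\emptyset$, no time in $[s,T)$ does.

### 4.2 Bounding the Undetected Regret

**Theorem 4.1.** *Audit is sound, and on every schedule*
$$\mathbb E[R_\tau]\le\frac{k-1}{B}\,\mathbb E[m_\tau]+\frac Bb .$$

*Proof.* Soundness follows from Theorem 3.3. Call an absence *local* if its eviction and return belong to the same block. Let $G_t$ count the local unjustified absences whose pages have returned by time $t$.

Apply Corollary 3.4 to the prefix of length $t$, with $W$ consisting of these absences and all nonlocal ones. Every nonlocal absence contains the time of the last miss of a complete block. There are at most $m_t/B$ such times, and $O$ has depth at most $k-1$ at each. Hence, for every $t$,
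$$R_t\le G_t+(k-1)m_t/B.$$

List the local unjustified absences by return time. The alarm occurs at the first one whose eviction was selected. Given that the earlier ones were not selected, each is selected with probability at least $b/B$. Thus $\mathbb E[G_\tau]\le B/b$. ∎

For $m\ge b$, the choice $B=\lceil\sqrt{kbm}\rceil$ gives undetected regret at most $2\sqrt{km/b}+1$.

If $m$ is unknown, let block $i$ have $ikb$ misses. There are $J\le\sqrt{2m/(kb)}$ complete blocks, and all selection probabilities are at least $1/((J+1)k)$. The same proof then gives $3\sqrt{km/b}+k$.

**Proposition 4.2.** *Some sound deterministic monitor with $b$ ghosts satisfies $R_\tau\le\frac{k-1}{b+1}m_\tau+1$.*

*Proof.* Test every evicted page until $b$ further evictions have occurred. Apart from the one that raises the alarm, each unjustified absence up to $\tau$ contains at least $b+1$ miss times. A feasible family has at most $(k-1)m_\tau/(b+1)$ intervals with that property. Apply Corollary 3.4. ∎

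### 4.3 Matching Lower Bounds

**Theorem 4.3.** *Consider a sound monitor with $b$ ghosts.*

*(a) If it is deterministic, or if $b=0$, then for every $m\ge k$ some schedule with $m$ misses has undetected regret at least $\min\{1,\frac{k-1}{b+1}\}(m-k-b-1)$.*

*(b) If $b\ge1$ and $m\ge4kb$, some schedule with at most $m$ misses has undetected regret at least $\frac1{16}\sqrt{km/b}$.*

*Proof.* Both schedules first load $k-1$ pages that are never requested again. All later requests are misses served in the remaining slot. As long as no ghost is requested, the monitor sees exactly what it would see if all pages were distinct. That schedule is anytime optimal, so the monitor almost surely stays silent.

(a) Use $b+2$ further pages, and always request one that is neither cached nor a ghost. For $b=0$, this is a fixed alternating sequence. There are at least $m-k-b-1$ reuse intervals, and their depth is at most $b+1$. They can be partitioned into $b+1$ families of disjoint intervals. The union of the largest $\min\{k-1,b+1\}$ families is feasible, while the schedule has no hits.

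(b) Put $N=\lfloor\sqrt{m/(4kb)}\rfloor$ and $L=2N(k-1)b$. Each of $N$ rounds requests $L+1$ new pages, followed by a uniformly random set of $k-1$ of the first $L$. The number of misses is $k-1+N(L+k)\le4N^2kb\le m$, and $R_n=N(k-1)$.

The ghosts held after the new pages of a round are independent of its random set. A ghost is therefore requested in that round with probability at most $(k-1)b/L=1/(2N)$. With probability at least $1/2$ there is no alarm, so
$$\mathbb E[R_\tau]\ge N(k-1)/2\ge\tfrac1{16}\sqrt{km/b}.$$
Averaging over the random sets gives a fixed schedule. ∎

### 4.4 Applications

An algorithm *with $b$ ghosts* observes what a monitor observes, together with its predictions. Given a fallback algorithm F, define Audit&A as follows. It runs A under Algorithm 1 with $B=3k$. After serving the request that raises the alarm, it switches permanently to F. We do not count memory internal to A or its predictor. BlindOracle, for example, keeps no ghosts.

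**Theorem 4.4.** *Let A be anytime optimal under perfect predictions. Suppose F uses $b$ ghosts and, from any full cache, has expected cost at most $\rho$ times the optimum from that cache plus $c$, where $\rho\ge3/2$ and $c\ge0$. Then Audit&A uses $\max\{b,1\}$ ghosts, is $1$-consistent, and has expected cost at most*
$$\rho\,\mathrm{OPT}+c+(\rho+5)k.$$
*The last term can be omitted if $\rho\ge8$.*

*Proof.* Consistency follows from soundness. For robustness, fix the random choices of A and assume that more than $k$ pages are requested, since otherwise every schedule is optimal.

Let $o\ge k$ be the number of misses of a fixed optimal schedule up to $\tau$. Theorem 4.1 gives $\mathbb E[m_\tau]\le\frac32\mathbb E[o]+\frac92k$. Any page held by A but not by the optimal schedule was evicted by the latter. The two caches therefore differ in $d\le\min\{k,o-k\}$ pages at time $\tau$. Thus F pays at most $\rho(\mathrm{OPT}-o+d)+c$ in expectation, and the total is at most
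$$\rho\,\mathrm{OPT}+c+\mathbb E\left[\tfrac32(o-k)+6k-\rho\max\{o-k,k\}\right].$$
The bracket is at most $6k\le(\rho+5)k$, and it is nonpositive when $\rho\ge8$. ∎

The last step pays for the switch from the initial fill, as in [8]. Three choices of fallback are worth recording.

- **Marker** gives robustness $2H_k$ with one ghost, and no additive term for $k\ge31$.
- **Partition2** gives the optimal robustness $H_k$, up to an additive constant, with $O(k/\log k)$ ghosts.
- **LRU** can be combined with the monitor of Proposition 4.2 for $b=k-1$. Then $m_\tau\le k(\mathrm{OPT}_\tau+1)$, and the same switch gives a deterministic $k$-robust algorithm.

The counts $1$ and $k-1$ are optimal.

**Theorem 4.5.** *With next-request-time or binary-label predictions, a $1$-consistent algorithm has unbounded robustness if it has no ghosts, or if it is deterministic and has $b\le k-2$ ghosts.*

*Proof.* Request $w_1,\dots,w_{k-1}$, then $N$ new pages, then $w_1,\dots,w_{k-1}$ again. Under perfect predictions, a $1$-consistent algorithm never evicts any $w_i$.

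Keep these predictions, but generate the middle part from $b+2\le k$ pages as in Theorem 4.3(a). The algorithm makes the same observations and pays at least $N$. The optimum pays at most $3k$. ∎

### 4.5 Accepting Every Optimal Schedule with ExAudit

To protect an arbitrary $1$-consistent algorithm, we use a strongly sound monitor. ExAudit samples a small set of evictions in each block and checks whether their absences form a trade of positive gain.

**Theorem 4.6.** *For $b\ge1$ and $0<\varepsilon<1$, ExAudit is strongly sound, uses $b$ ghosts, and satisfies*
$$\mathbb E[R_\tau]\le\left(\frac1{2b}+\varepsilon\right)\mathbb E[m_\tau]+(k/\varepsilon)^{O(b/\varepsilon)}.$$

*Proof.* We apply Theorem 3.7 to each block. See Appendix C. ∎

For $b=1$ and $\varepsilon=1/6$, this gives $\mathbb E[m_\tau]\le3\,\mathbb E[\mathrm{OPT}_\tau]+k^{O(1)}$. Since $2H_k\ge3$, the argument of Theorem 4.4 shows that one ghost makes *every* $1$-consistent algorithm $2H_k$-robust, with additive term $k^{O(1)}$, while preserving $1$-consistency.

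The linear term in Theorem 4.6 cannot be removed.

**Theorem 4.7.** *Let $b\ge1$, $k\ge b+2$ and $\delta=\lfloor(k-2)/b\rfloor$. There are arbitrarily long schedules with*
$$R_n\ge\frac{\delta}{(2b+1)\delta+3}\,(m-k)$$
*on which every strongly sound monitor with $b$ ghosts almost surely stays silent.*

*Proof.* We build a schedule for which everything $b$ ghosts can observe is consistent with optimality. See Appendix D. ∎

The coefficient tends to $1/(2b+1)$ as $k$ grows. For large caches, a strongly sound monitor therefore needs $1/(2\varphi)$ ghosts, up to an additive one, to limit its long-run undetected regret to a fraction $\varphi$ of the misses.

## 5 Conclusion

One randomly chosen ghost detects every persistent departure from optimal cost without ever rejecting an anytime-optimal schedule. One ghost is also necessary and sufficient for robustification. Deterministic tests, and tests that accept every optimal schedule, leave a constant fraction of the misses unnoticed when $b$ is fixed and $k\ge b+2$.

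Our robustifiers switch only once, and we claim no smoothness guarantee or empirical result for them. Two questions remain: (1) whether one ghost is compatible with the optimal smoothness of [8]; and (2) where between $1/(2b+1)$ and $1/(2b)$ the exact fraction for strongly sound monitors lies.

## Appendix

### A Proof of Lemma 3.6

Let $F$ be the family of reuse intervals of the schedule's hits.

(a) Give each member of $F$ weight $1$, and take a sufficiently small $\theta>0$. For each piece whose rest ends with a hit, subtract $\theta$ from the weight of that rest. Give weight $\theta$ to the reuse interval of each absence in $X$. All weights lie in $[0,1]$, and their sum exceeds $|F|$ because the gain is positive.

It remains to check the weighted depth at each time $t$. If some rest containing $t$ does not end with a hit, the depth is at most $k-2+\theta|X|\le k-1$. Otherwise, every piece containing $t$ has reduced it by $\theta$, and an added reuse interval contains $t$ only if its absence does. The depth has then not increased. By Fact 2.1, the schedule is not optimal.

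(b) Let $O$ be a maximum feasible family, and let $X$ consist of the absences belonging to $O\setminus F$. Let $Y$ consist of all rests except those in $O\cap F$, each at its lowest allowed price. At every time,
$$\operatorname{depth}X\le\operatorname{depth}(O\setminus F)\le k-1-\operatorname{depth}(O\cap F)=\operatorname{depth}Y.$$
The gain is at least $|O\setminus F|-|F\setminus O|=R_n$. ∎

### B Proof of Theorem 3.7

**Forming chains.** At each miss, at most one absence begins and at most one ends. Joining $[e,T)$ to $[T,T')$ whenever both are in $X$ partitions $X$ into maximal *chains*, as in the eviction chains of [4, 5]. Each chain covers an interval $[u,v)$. Its endpoints are two misses that belong to no other chain, so there are at most $M/2$ chains.

**Forming tours.** Build a directed multigraph on $1,\dots,n+1$ with

- an arc $u\to v$ for each chain $[u,v)$;
- an arc $y\to x$ for each piece $[x,y)$;
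- as many arcs $t\to t+1$ as the depth of $Y$ exceeds that of $X$ at $t$.

Equally many arcs cross between $t$ and $t+1$ in each direction. Every vertex is therefore balanced, and the graph decomposes into closed trails. Discard the trails with no chain.

Consider a trail with chains $[u_1,v_1),\dots,[u_r,v_r)$ in cyclic order. Define its $i$-th *link* to be $[u_{i+1},v_i)$, which is empty if $u_{i+1}\ge v_i$. The pieces traversed between chains $i$ and $i+1$ cover this link. Shorten or discard them so that they partition it. None of these steps decreases the total gain.

Call a cyclic sequence of chains with links partitioned into pieces a *tour*. A closed walk crosses each position equally often in both directions, so the depth of a tour's absences is at most that of its links. Every tour is therefore a trade. Its *width* is the maximum depth of its links.

**Reducing the width.** Suppose a tour has width greater than $b$. Choose $1\le i<j\le r$, with $j-i$ minimum, such that $b+1$ of the links $i,\dots,j$ contain a common time $t$. Then $j-i\ge b$, and links $i$ and $j$ both contain $t$. Replace these two links by
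$$[u_{i+1},v_j)\qquad\text{and}\qquad[u_{j+1},v_i).$$
This splits the tour into one with chains $i+1,\dots,j$ and one with the remaining chains.

To partition the new links, take the two pieces containing $t$ in the old ones. Let $z$ be the later of their starting times, so that both contain $z$. One old link already has a piece starting at $z$. Split the other's piece there if necessary, and exchange the parts of the two links before $z$. The total price increases by at most one.

The first new tour has width at most $b$. At times up to $t$, its new link is contained in old link $i$, and links $i,\dots,j-1$ have depth at most $b$ by minimality. At later times, its new link is contained in old link $j$, and the same argument applies to links $i+1,\dots,j$.

Set this tour aside and continue with the other. Each split sets aside at least $b$ chains. We thus reach tours of width at most $b$ while losing at most $M/(2b)$ gain.

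**Reducing the size.** In each tour, order the absences by starting time. Cut the time axis just before the starts numbered $\ell+1,2\ell+1,\dots$. At each cut, delete the at most $b$ absences crossing it and split the at most $b$ pieces crossing it. There are at most $M/\ell$ cuts in total, and each loses at most $2b$ gain.

Each resulting part is a trade with at most $\ell$ absences, of depth at most $b$. The total gain is still positive, so some part has positive gain. ∎

### C Proof of Theorem 4.6

Put $B=\lceil4k/\varepsilon\rceil$ and $\ell=\lceil4b/\varepsilon\rceil$. The *range* of a block runs from just after the previous block's last miss through its own last miss. Any remaining times form the range of one incomplete block.

A trade is *confined* to a block if its absences are local to that block, its pieces lie in the block's range, and price $0$ is used only for rests ended by a miss of that block.

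**The monitor.** For each block, ExAudit chooses uniformly among the sets of at most $\ell$ of its $B$ positions. It records the pages evicted at those positions whenever it holds fewer than $b$ ghosts. At the end of the block, it raises the alarm if some of the absences it observed form a confined trade of positive gain. Otherwise it forgets all ghosts. It is strongly sound by Lemma 3.6(a).

Call a complete block *bad* if it has a confined trade of positive gain with at most $\ell$ absences, of depth at most $b$. If exactly their evictions are selected, the monitor observes them all. Each bad block therefore triggers the alarm with probability at least $(B+1)^{-\ell}$. The number $\beta$ of bad blocks completed by time $\tau$ satisfies $\mathbb E[\beta]\le(B+1)^\ell$.

**The regret.** Apply Lemma 3.6(b) to the prefix of length $\tau$, which has $N\le m_\tau/B$ complete blocks. The resulting $X$ has depth at most $k-1$, so deleting its nonlocal absences loses at most $(k-1)N$ gain.

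Cut the rests at the ends of the ranges. Charge price $1$ for every piece whose rest is not ended by a request in the same range. Each range has at most $k$ such pieces, so this loses at most $k(N+1)$.

We now have one confined trade per block. By Theorem 3.7, its gain is at most $B/(2b)+2bB/\ell$ if the block is complete and not bad. In every other block it is at most $B$. Hence
$$R_\tau\le\left(\frac1{2b}+\frac{2b}{\ell}+\frac{2k}{B}\right)m_\tau+k+B(\beta+1).$$
Taking expectations completes the proof. ∎

### D Proof of Theorem 4.7

**The schedule.** Put $h=b\delta+1\le k-1$ and $D=h+\delta$. First request $w_1,\dots,w_{k-1}$. The schedule keeps these pages forever and serves all other pages in the remaining slot.

The input continues in rounds, each with steps $0,\dots,D+h$. For $1\le i\le h$, page $w_i$ is *asleep* in steps $i,\dots,i+D-1$. Step $t$ requests a page $q_t$, then every $w_i$ that is not asleep, then $q_t$ again. The pages $q_0,\dots,q_h$ are new in each round, and $q_t=q_{t-h-1}$ for $t>h$. After the last step, all the $w_i$ are requested once more.

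A round has $D+h+1=(2b+1)\delta+3$ misses. Its absences are $I_1,\dots,I_D$, where $I_j$ consists of steps $j,\dots,j+h-1$ and equals its reuse interval.

**Each round has $\delta$ avoidable misses.** Add $I_1,\dots,I_D$ to the family of the schedule's hits, and remove the $h$ reuse intervals containing the sleeps. In step $t$, the number of these absences and the number of sleeping pages both equal
$$\bigl|\{(i,j):1\le i\le h,\ 1\le j\le D,\ i+j-1=t\}\bigr|.$$
The family remains feasible and grows by $D-h=\delta$. This proves the bound on $R_n$.

**The monitor overlooks $\delta$ consecutive absences.** Fix its random choices. Call an absence *seen* if its page is a ghost when it returns. We claim that in each round, $I_{a+1},\dots,I_{a+\delta}$ are all unseen for some $0\le a\le h$.

Otherwise, the seen indices $j_1<j_2<\cdots$ satisfy $j_1\le\delta$, have consecutive differences at most $\delta$, and end at or after $h+1>b\delta$. There are then at least $b+1$ of them, and $j_{b+1}-j_1\le b\delta<h$. The first $b+1$ seen absences all contain step $j_{b+1}$, which is impossible with $b$ ghosts.

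**Its observations fit an optimal schedule.** Rename all unseen absences. The monitor's observations do not change. In each round, mark the first request of step $a$ and the last request of step $a+D$. Lemma 3.1 applies to every resulting stretch:

- Up to the first mark of the input, no evicted page has returned.
- Between the two marks of a round, every $w_i$ is requested, because the stretch has $D+1$ steps. The only absences beginning and ending there were $I_{a+1},\dots,I_{a+\delta}$, which have been renamed.
- From a round's second mark to the next mark, or to the end of the input, every $w_i$ is requested. No absence begins and ends there, since absences begin no later than step $D$ and end no earlier than step $h+1$ of their own round.

At each mark, the remaining cached page is the one being requested. Summing Lemma 3.1 over the stretches shows that the renamed schedule is optimal.

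There are finitely many possible renamed schedules, and a strongly sound monitor has alarm probability zero on each optimal one. Its alarm probability on the original schedule is therefore zero. ∎
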